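# Optimal Entrywise Bounds for the First Eigenvector of Expanders and Quasi-random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $G$ be a graph on $n$ vertices with degrees in $[d_-,d_+]$, largest adjacency eigenvalue $\lambda$, and second largest eigenvalue at most $\mu$, where $0<\mu<d_-<\lambda<d_+$. We prove that every entry of its first unit eigenvector satisfies

$$c\Big(\frac n\lambda\Big)^{(1-\theta_-)/2}\le \sqrt n\,v_1(i)\le C\Big(\frac n\lambda\Big)^{(1-\theta_+)/2},\qquad \theta_\pm=\frac{\operatorname{arccosh}(\lambda/\mu)}{\operatorname{arccosh}(d_\pm/\mu)},$$

where $c$ and $C$ depend only on the ratios of the four parameters. We prove bounds of the same form, with different explicit exponents, for quasi-random graphs whose discrepancy is a small enough fixed fraction of the degree. In both settings, for all admissible ratios and $\log^6 n\le\lambda\le cn$, we construct graphs that attain the upper and lower bounds simultaneously, up to constant factors.

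## 1 Introduction

The first eigenvector of a connected regular graph is constant. If the degrees are only roughly equal, the ratio of its largest entry to its smallest, called the *principal ratio*, can be exponential in the number of vertices. Expansion limits this effect, and we ask by exactly how much.

Mitra [9] answered the question, up to a constant, for graphs that imitate $\mathbf G_{n,p}$ very closely. Put $d=np\ge\log^6n$ and $\Delta=4\sqrt{\log n/d}$. He showed that a graph with discrepancy $2\sqrt d$ and degrees in $d(1\pm\Delta)$ has principal ratio $1+O(\Delta\log n/\log d)$. He also gave an example, with discrepancy $O(\sqrt d)$, in which this order is attained.

We determine what becomes of this theorem when the spread of the degrees and the discrepancy are both allowed to be constant fractions of the degree. The extreme entries can then differ from $1/\sqrt n$ by powers of $n/\lambda$, and we find these powers exactly. We do the same when expansion is measured by the second eigenvalue. The two measures of expansion lead to different exponents and different extremal graphs.

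Earlier deterministic bounds are weaker in this range. Cioabă and Gregory [7] bound the principal ratio by roughly $\lambda$ raised to the diameter. For graphs of logarithmic diameter this is a power of $n$ whose exponent grows with the degree. Tait and Tobin [10] identified the extremal graphs when no expansion is assumed, and Zhang [13] studied regular graphs, including expanders, with one edge added or deleted. The ratio also governs applications of the mixing lemma to irregular graphs [2]. The entrywise theory for random matrices [1] relies on independence and does not apply to a given graph.

The strongest earlier method we know for our question is the power iteration in Mitra's first proof. If the negative eigenvalues are also at most $\mu$ in absolute value, optimizing the number of steps gives the exponents in the abstract with $\log$ in place of $\operatorname{arccosh}$. These are never optimal. For example, let the degrees be within ten percent of $\lambda$ and let $\mu=\lambda/2$. Power iteration gives the exponent $0.150\ldots$ for the principal ratio, while the true exponent is $0.090\ldots$.

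Our spectral proof tests the eigenvalue equation against powers of the eigenvector, in the manner of Moser iteration and the Stroock–Varopoulos inequality [12]. The sharp exponent comes from a tangent line inequality between two hyperbolic cosines. (The function $\operatorname{arccosh}$ also appears, through Chebyshev polynomials, in diameter bounds [6].) The quasi-random proof applies a maximum principle to the curve of Lovász and Simonovits [8].

Our examples follow Mitra's plan of attaching a high-degree piece and a low-degree piece to an expander. We replace his trees by pieces built from dilations of the half-line. In the quasi-random case these are relatives of the multiscale examples that separate discrepancy from the second eigenvalue [4, 5].

Section 2 states the two bounds and Section 3 proves them. Section 4 constructs the matching examples. These results keep the ratios of the parameters fixed, so they do not contain Mitra's range. Section 5 treats that range separately and finds the leading constant when $d=n^{o(1)}$.

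## 2 Notation and Results

Let $G$ be a graph on a set $V$ of $n$ vertices, with adjacency matrix $A$. As in [9], loops are allowed, and a loop adds one to the degree. We write $\lambda$ for the largest eigenvalue of $A$ and $\lambda_2$ for the second largest, ordered by value and not by absolute value. Let $v_1$ be the nonnegative unit eigenvector for $\lambda$. We work with

$$v=\sqrt n\,v_1,$$

whose extreme entries are $v_{\max}$ and $v_{\min}$.

For $R,T\subseteq V$ put $e(R,T)=(\mathbf 1_R\cdot A\mathbf 1_T)$. The graph is **$(p,\alpha)$-quasi-random** if, for all $R$ and $T$,

$$\big|e(R,T)-p|R||T|\big|\le\alpha\sqrt{|R||T|}.$$

Logarithms are natural. In Sections 2–4, the positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on the ratios of $d_\pm,\mu,\alpha,np$ to $\lambda$. They can be chosen uniformly when these ratios range over a compact subset of the region allowed by the hypotheses. Neither theorem below restricts the size of $\lambda$.

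**Theorem 1.** *Let $G$ have all degrees in $[d_-,d_+]$ and $\lambda_2\le\mu$, where $0<\mu<d_-<\lambda<d_+$. Put*

$$\theta_\pm=\frac{\operatorname{arccosh}(\lambda/\mu)}{\operatorname{arccosh}(d_\pm/\mu)},\qquad \kappa_\pm=\frac{1-\theta_\pm}2 .$$

*Then*

$$c\,(n/\lambda)^{\kappa_-}\le v_{\min}\le v_{\max}\le C\,(n/\lambda)^{\kappa_+}.\tag{1}$$

**Theorem 2.** *Let $G$ be $(p,\alpha)$-quasi-random with all degrees in $[d_-,d_+]$, where $d_-<\lambda<d_+$. Assume*

$$\alpha+\frac{np}2<d_-,\qquad \alpha\Big(1+\log\frac{d_+}\alpha\Big)<\lambda.\tag{2}$$

*Put $L_\pm=\log(d_\pm/\alpha)$, and let $\theta_\pm$ be the positive solution of*

$$\cosh(\theta L_\pm)+\frac{\sinh(\theta L_\pm)}{\theta}=\frac\lambda\alpha.\tag{3}$$

*Then (1) holds with $\kappa_\pm=(1-\theta_\pm)/2$.*

The left side of (3) increases from $1+L_\pm$ to infinity and equals $d_\pm/\alpha$ at $\theta=1$. So in both theorems

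$$0<\theta_+<1<\theta_-,\qquad \kappa_-<0<\kappa_+<\tfrac12 .$$

## 3 Proofs

### 3.1 The Spectral Bound

Assume the hypotheses of Theorem 1. Every component of $G$ has an eigenvalue at least $d_->\mu$. Hence $G$ is connected and $v>0$. Define

$$Q(f,f')=(f\cdot Af')-\mu(f\cdot f').$$

**Lemma 3.** *For every nonnegative vector $f$,*

$$Q(f,f)\le \frac{C\lambda}{n}\min\{(f\cdot\mathbf 1)^2,\ (f\cdot v)^2\}.$$

*Proof.* The form $Q$ has only one positive eigenvalue, so it is not positive definite on any plane. Thus $Q(f,f)\le Q(f,f')^2/Q(f',f')$ whenever $Q(f',f')>0$.

For $f'=\mathbf 1$ we have $Q(\mathbf 1,\mathbf 1)\ge(d_--\mu)n$ and $0\le Q(f,\mathbf 1)\le d_+(f\cdot\mathbf 1)$. For $f'=v$ we have $Q(v,v)=(\lambda-\mu)n$ and $Q(f,v)=(\lambda-\mu)(f\cdot v)$. □

Let $M_s=\frac1n\sum_i v(i)^s$. Since $M_2=1$, we have $M_s\le1$ for $0\le s\le2$. For other $s$ we set $\theta=1-2/s$ and use the following notation.

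- If $s>2$, so that $0<\theta<1$, put $D=d_+$, $\sigma=1$ and $s'=s/2$.
- If $s<0$, so that $\theta>1$, put $D=d_-$, $\sigma=-1$ and $s'=s/2+1$.

In both cases put $h=\operatorname{arccosh}(D/\mu)$, $f(i)=v(i)^{s/2}$ and $\tau_{ij}=\log(f(j)/f(i))$.

**Lemma 4.** *There is a continuous function $g\ge0$, depending only on $\theta$ and $h$ and vanishing only at $\pm h$, such that*

$$\sigma\big(\lambda-\mu\cosh\theta h\big)M_s+\frac1n\sum_{i,j}A_{ij}f(i)f(j)\,g(\tau_{ij})\le C\lambda M_{s'}^2 .\tag{4}$$

*Here $C$ may also depend, continuously, on $s$.*

*Proof.* For $\tau>0$, regard $\cosh\theta\tau$ as a function of $\cosh\tau$. Its derivative is $\theta\sinh(\theta\tau)/\sinh\tau$. The logarithmic derivative of this expression in $\tau$ is $\theta\coth\theta\tau-\coth\tau$, which has the sign of $\theta-1$ because $x\coth x$ is increasing. So the function is strictly concave if $\theta<1$ and strictly convex if $\theta>1$.

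Its tangent line at $\tau=h$ is $a\cosh\tau+b$, where

$$a=\frac{\theta\sinh\theta h}{\sinh h}>0,\qquad b=\cosh(\theta h)\Big(1-\frac{\theta\tanh\theta h}{\tanh h}\Big).$$

Note that $\sigma b>0$ and $aD+b\mu=\mu\cosh\theta h$. The function

$$g(\tau)=\sigma(a\cosh\tau+b-\cosh\theta\tau)$$

is nonnegative and vanishes only at $\pm h$.

Write $\omega_{ij}=A_{ij}f(i)f(j)$. By the symmetry of $A$,

$$\begin{aligned}
\sum_{i,j}\omega_{ij}\cosh\tau_{ij}&=\sum_i\deg(i)\,v(i)^s,\\
\sum_{i,j}\omega_{ij}\cosh\theta\tau_{ij}&=\sum_{i,j}A_{ij}v(i)^{s-1}v(j)=\lambda nM_s,\\
\sum_{i,j}\omega_{ij}&=\mu nM_s+Q(f,f).
\end{aligned}$$

Since $\sigma\deg(i)\le\sigma D$, these identities give

$$\sum_{i,j}\omega_{ij}g(\tau_{ij})\le\sigma(aD+b\mu-\lambda)\,nM_s+|b|\,Q(f,f).$$

Now apply Lemma 3, using $\mathbf 1$ if $s>2$ and $v$ if $s<0$. □

Let $s_\pm=1/\kappa_\pm$. These are the values of $s$ at which $\theta=\theta_\pm$, so they are the values at which the first term of (4) vanishes.

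**Lemma 5.** *For $s=s_+$ and for $s=s_-$ we have $M_{s'}\le C$.*

*Proof.* First let $2<s<s_+$ or $s_-<s<0$. The coefficient of $M_s$ in (4) is then positive, so $M_s\le CM_{s'}^2$. By Hölder's inequality and $M_0,M_1\le1$,

$$M_{s'}^2\le\begin{cases}M_s^{(s-2)/(s-1)}&\text{if } s>2,\\ 1&\text{if } -2\le s<0,\\ M_s^{1-2/|s|}&\text{if } s<-2.\end{cases}$$

Each power of $M_s$ here is less than one. Hence $M_s$ is bounded by a constant depending on $s$.

Use this with $s=s_+/2+1$ and with $s=s_-/2$. The lemma follows from $M_{s_+/2}\le1+M_{s_++/2+1}$ with $s_++/2$ read as $s_+/2$, that is, from

$$M_{s_+/2}\le 1+M_{s_+/2+1},\qquad M_{s_-/2+1}\le1+M_{s_-/2}.\qquad\square$$

The second term of (4) vanishes only if $f$ changes by the factor $e^{\pm h}$ along every edge. This cannot happen near the maximum of $f$, which gives the theorem.

**Proof of Theorem 1.** Let $s$ be $s_+$ or $s_-$. By Lemmas 4 and 5,

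$$\sum_{i,j}A_{ij}f(i)f(j)\,g(\tau_{ij})\le C\lambda n.\tag{5}$$

The number

$$\lambda-De^{-(1-\theta)h}=\frac\mu2\big(e^{-\theta h}-e^{(\theta-2)h}\big)$$

has sign $\sigma$. Choose $h'\in(0,h)$ so close to $h$ that $\rho=e^{-(1-\theta)h'}$ satisfies $\sigma(\lambda-D\rho)>0$.

Call a neighbor $j$ of $i$ *near* if $-h'\le\tau_{ij}\le0$, and *far* if $\tau_{ij}<-h'$. Let $N_i$ be the number of near neighbors of $i$. Each of them contributes at least $c\,v(i)^s$ to (5).

Fix a small constant $\eta\le1/2$. Let $U$ consist of the $\lfloor\eta\lambda\rfloor+1$ vertices with the largest values of $f$, and let $t$ be the value of $v$ at the last of them. For each $i\in U$, at most $\eta\lambda$ vertices $j$ have $f(j)>f(i)$.

**Case 1: $s=s_+$.** The eigenvalue equation at a maximal vertex gives $\lambda v_{\max}\le\eta\lambda v_{\max}+d_+t$. Thus $v_{\max}\le2d_+t/\lambda$. A far neighbor $j$ of $i$ has $v(j)<\rho v(i)$. For $i\in U$, dividing the eigenvalue equation at $i$ by $v(i)\ge t$ therefore gives

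$$\lambda\le2\eta d_++N_i+\rho d_+ .$$

So $N_i\ge c\lambda$ if $\eta$ is small.

**Case 2: $s=s_-$.** The equation at a minimal vertex gives $\lambda v_{\min}\ge(d_--\eta\lambda)t$. A far neighbor $j$ of $i$ now has $v(j)>\rho v(i)$, so $i$ has at most $\lambda/\rho$ of them. For $i\in U$ and small $\eta$,

$$N_i\ge d_--\lambda/\rho-\eta\lambda\ge c\lambda .$$

In both cases (5) yields $|U|\,t^s\le Cn$, and so $t^s\le Cn/\lambda$. Case 1 gives the upper bound in (1), and Case 2 gives the lower bound. □

### 3.2 The Quasi-random Bound

Assume the hypotheses of Theorem 2 and put $d=np$. If $|U|\le n/2$, then

$$e(U,V\setminus U)\ge(d_--d/2-\alpha)|U|\ge c\lambda|U|.\tag{6}$$

In particular $G$ is connected and $v>0$.

The proof rests on writing the largest possible number of edges between two sets as an average of dilations. For $D>\alpha$ put $L=\log(D/\alpha)$ and $q=e^{2L}$. Define the symmetric measure

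$$\nu=\frac\alpha2\big(\delta_{-L}+\delta_L+\mathbf 1_{[-L,L]}(u)\,du\big),\tag{7}$$

where $\delta_a$ is a unit mass at $a$. Put

$$m(\theta)=\int e^{\theta u}\,\nu(du)=\alpha\Big(\cosh\theta L+\frac{\sinh\theta L}\theta\Big),\qquad (P\Phi)(x)=\int e^{-u}\Phi(e^{2u}x)\,\nu(du).$$

The operator $P$ is positive, and $(P\Phi)(x)$ involves only the values of $\Phi$ on $[x/q,qx]$. It multiplies $x^\beta$ by $m(2\beta-1)$. In particular it multiplies $x$ by $D$, and for $D=d_\pm$ it multiplies $x^{1-\kappa_\pm}$ by $\lambda$.

**Lemma 6.** *For $x,y\ge0$,*

$$\int\min(e^ux,\,e^{-u}y)\,\nu(du)=\min\big(Dx,\,Dy,\,\alpha\sqrt{xy}\big).$$

*The left side is the value at $x$ of $P$ applied to the function $\min(\cdot,y)$.*

*Proof.* Assume $x,y>0$ and put $a=\frac12\log(y/x)$. The integrand equals $\sqrt{xy}\,e^{-|u-a|}$. Direct integration shows that $\int e^{-|u-a|}\nu(du)$ equals $\alpha$ if $|a|\le L$, and equals $De^{-|a|}$ otherwise. □

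We will let the set $R$ in $e(R,T)$ contain a fraction of one vertex. Such a set is an average of two ordinary sets. By concavity of the square root, the bound $e(R,T)\le p|R||T|+\alpha\sqrt{|R||T|}$ remains valid.

For $0<x\le1$, let $n\Phi(x)$ be the sum of the $xn$ largest entries of $v$, and let $n\Gamma(x)$ be the sum of the $xn$ smallest. Let $\bar v=\Phi(1)\le1$ be the mean entry, and set $\Phi(x)=\bar v$ for $x>1$.

**Lemma 7.** *$\Phi(x)\le C\bar v\,x^{1-\kappa_+}$ for all $x>0$.*

*Proof.* Take $D=d_+$. Let $T_t=\{i:v(i)>t\}$ and $y_t=|T_t|/n$, so that $\Phi(x)=\int_0^\infty\min(x,y_t)\,dt$.

For $x\le1$, let $R$ carry the $xn$ largest entries. The degree bound, quasi-randomness and Lemma 6 give

$$\begin{aligned}
\lambda\Phi(x)=\frac1n\int_0^\infty e(R,T_t)\,dt&\le\int_0^\infty\Big(\min\big(d_+x,d_+y_t,\alpha\sqrt{xy_t}\big)+dxy_t\Big)dt\\
&=(P\Phi)(x)+d\bar vx .
\end{aligned}$$

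Hence $\Psi(x)=\Phi(x)+d\bar vx/(d_+-\lambda)$ satisfies $\lambda\Psi\le P\Psi$ on $(0,1]$.

The ratio $\Psi(x)/x^{1-\kappa_+}$ tends to zero as $x\to0$, so it attains a maximum on $(0,q]$. Let $x^*$ be its largest maximizer. If $x^*\le1$, the ratio is strictly smaller at $qx^*$. Since $\nu$ has an atom at $L$, this gives $(P\Psi)(x^*)<\lambda\Psi(x^*)$, a contradiction. So $1<x^*\le q$, and the maximum is at most $C\bar v$. □

The lower bound needs a starting point in the bulk of the graph.

**Lemma 8.** *For each $\varepsilon>0$ there is $t_0>0$, depending only on $\varepsilon$ and the ratios, such that fewer than $\varepsilon n$ entries of $v$ are below $t_0$.*

*Proof.* By Lemma 7, the $j$-th largest entry is at most $C\bar v(n/j)^{\kappa_+}$. Since $\kappa_+<1/2$ and $\|v\|^2=n$, we get $\bar v\ge c$.

By Lemma 7 again, we may decrease $\varepsilon$ so that $\Phi(\varepsilon)<\bar v/2$. Then at least $\varepsilon n$ entries are at least $\bar v/2$.

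Put $S_t=\{i:v(i)<t\}$, and suppose $\varepsilon n\le|S_t|\le(1-\varepsilon)n$. By (6), at least $c\varepsilon\lambda n$ edges leave $S_t$. Summing the eigenvalue equation over $S_t$ shows that, for $\Lambda>1$,

$$e(S_t,V\setminus S_{\Lambda t})\le\lambda n/\Lambda .$$

For a large constant $\Lambda$, at least half of the edges leaving $S_t$ therefore end in $S_{\Lambda t}$. Since degrees are at most $d_+$, it follows that $|S_{\Lambda t}|\ge|S_t|+c\varepsilon n$.

Thus $|S_t|\ge\varepsilon n$ implies $|S_{\Lambda^jt}|>(1-\varepsilon)n$ for some bounded $j$. This forces $\Lambda^jt>\bar v/2$, which bounds $t$ from below. □

**Lemma 9.** *$\Gamma(x)\ge c\,x^{1-\kappa_-}$ for $0<x\le1$.*

*Proof.* Take $D=d_-$ and $q=(d_-/\alpha)^2$. We first claim that, for nested sets $R$ and $S$,

$$e(R,V\setminus S)\ge d_-|R|-\min\big(d_-|R|,\ d_-|S|,\ e(R,S)\big).\tag{8}$$

If $R\subseteq S$, the left side is nonnegative and at least $d_-|R|-e(R,S)$, as required. If $S\subseteq R$, the left side equals $e(R\setminus S,V)+e(S,V\setminus R)$. The first term is at least $d_-(|R|-|S|)$. The second is nonnegative and at least $d_-|S|-e(R,S)$. This proves (8).

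Put $\alpha_x=\alpha+d\sqrt q\,x$. Let $x_0\le1/q$ be a constant small enough that $\alpha_{x_0}<d_-$. For $x\le x_0$, write $P_x$ and $m_x$ for $P$ and $m$ with $\alpha_x$ in place of $\alpha$. Considering $y\le qx$ and $y>qx$ separately, we see that

$$\min\big(d_-x,d_-y,\,dxy+\alpha\sqrt{xy}\big)\le\min\big(d_-x,d_-y,\,\alpha_x\sqrt{xy}\big).$$

Let $R$ carry the $xn$ smallest entries, let $S_t$ be as in Lemma 8, and now put $y_t=|S_t|/n$. Then $\Gamma(x)=\int_0^\infty(x-\min(x,y_t))\,dt$. For $x\le x_0$, (8) and Lemma 6 give

$$\begin{aligned}
\lambda\Gamma(x)=\frac1n\int_0^\infty e(R,V\setminus S_t)\,dt&\ge\int_0^\infty\Big(d_-x-\min\big(d_-x,d_-y_t,\alpha_x\sqrt{xy_t}\big)\Big)dt\\
&=(P_x\Gamma)(x).
\end{aligned}\tag{9}$$

We compare $\Gamma$ with $\phi(x)=x^{1-\kappa_-}(1+C_1x)$. We have

$$(P_x\phi)(x)=x^{1-\kappa_-}\big(m_x(\theta_-)+C_1x\,m_x(\theta_-+2)\big).$$

Here $m_x(\theta_-)\ge\lambda(1-Cx)$. After decreasing $x_0$, we also have $m_x(\theta_-+2)\ge(1+c)\lambda$. So for a large constant $C_1$,

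$$(P_x\phi)(x)>\lambda\phi(x)\qquad(0<x\le x_0).\tag{10}$$

Since $v_{\min}>0$ and $\kappa_-<0$, the ratio $\Gamma/\phi$ tends to infinity at zero. It therefore attains a positive minimum on $(0,1]$. By (9) and (10), no minimizer lies in $(0,x_0]$. Hence $\Gamma/\phi\ge\Gamma(x_0)/\phi(1)$ everywhere. Lemma 8 with $\varepsilon=x_0/2$ gives $\Gamma(x_0)\ge c$. □

**Proof of Theorem 2.** At every vertex $i$, the eigenvalue equation gives

$$n\Gamma(d_-/n)\le\lambda v(i)\le n\Phi(d_+/n).$$

Apply Lemmas 7 and 9. □

## 4 Tightness

One construction shows that both theorems are optimal.

**Theorem 10.** *Fix ratios $\mu:d_-:\lambda:d_+$ allowed by Theorem 1 (the spectral case), or ratios $\alpha:d_-:\lambda:d_+$ allowed by Theorem 2 with $np=\lambda$ (the quasi-random case). Fix $\varepsilon>0$, on which the constants may also depend. For large $n$ and $\log^6n\le\lambda\le cn$, there is a connected graph on $n$ vertices with the following properties, where $\xi=C\sqrt{\log n/\lambda}$.*

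1. *Its degrees lie in $[(1-\xi)d_-,(1+\xi)d_+]$, and its largest eigenvalue lies in $\lambda(1\pm\xi)$.*
2. *In the spectral case, $\lambda_2\le(1+\xi)\mu$ and every eigenvalue is at least $-(1+\varepsilon)\mu$. In the quasi-random case, the graph is $(p,(1+\xi)\alpha)$-quasi-random for some $p$ with $|np-\lambda|\le\varepsilon\lambda$.*
3. *With the exponents of the corresponding theorem,*
$$v_{\max}\asymp(n/\lambda)^{\kappa_+},\qquad v_{\min}\asymp(n/\lambda)^{\kappa_-}.$$

The exponents are smooth functions of the parameters, and $\xi\log n\to0$. Computing them from the actual parameters of the graph thus changes the powers in (1) by a factor $1+o(1)$. So, for small $\varepsilon$, these graphs attain both sides of (1) up to constants.

*Proof.* For $D\in\{d_-,d_+\}$, let $\nu$ be the measure (7) in the quasi-random case. In the spectral case let

$$\nu=\frac\mu2(\delta_{-h}+\delta_h),\qquad h=\operatorname{arccosh}(D/\mu).$$

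Let $\theta,\kappa$ be the exponents belonging to $D$. In both cases the function $m(t)=\int e^{tu}\nu(du)$ is increasing for $t\ge0$, and

$$m(1)=D,\qquad m(\theta)=\lambda,\qquad m(0)<\lambda .$$

On $L^2(0,\infty)$ define

$$(Kf)(x)=\int e^uf(e^{2u}x)\,\nu(du).$$

This is a symmetric mixture of unitary dilations, so $K$ is self-adjoint and $\|K\|\le m(0)$.

For positive integers $I,J$, put $k(I,J)=\langle\mathbf 1_{(I-1,I]},K\mathbf 1_{(J-1,J]}\rangle$. The matrix $k$ is symmetric and nonnegative, has row sums $D$, and has norm at most $m(0)$. Its entries vanish unless $J\asymp I$.

Let $k_N$ be the restriction of $k$ to $\{1,\dots,N\}$, and define

$$z=D\mathbf 1-k_N\mathbf 1,\qquad w=(\lambda-k_N)^{-1}z .$$

The vector $z$ is nonnegative and supported on indices $I\asymp N$. Lemma 11 below shows that, for large $N$,

$$w(I)\asymp(N/I)^\kappa\qquad(1\le I\le N).\tag{11}$$

**Construction.** Fix a small constant $\eta>0$. Put $B=\lceil d_+\rceil$ and $N=\lfloor\eta n/B\rfloor$. For each of the two values of $D$, take $N$ blocks of $B$ vertices and call their union a *horn*. A vertex in block $I$ inherits the values $z(I)$ and $w(I)$ of its horn. The remaining $n_0\ge(1-2\eta)n$ vertices form the *core*, on which we set $w=1$.

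Define a symmetric matrix $W$ by

$$W_{ij}=\begin{cases}k(I,J)/B&\text{if $i,j$ lie in blocks $I,J$ of the same horn},\\ 0&\text{if $i,j$ lie in different horns},\\ z(i)/n_0&\text{if $i$ lies in a horn and $j$ in the core},\\ p&\text{if $i,j$ lie in the core.}\end{cases}$$

Choose $p$ so that $pn_0+\frac1{n_0}\sum_iz(i)w(i)=\lambda$, where the sum runs over both horns. Then $Ww=\lambda w$.

By (11), $w\asymp1$ on the support of $z$. Thus $np$ and the row sums of $W$ on the core are $\lambda(1+O(\eta))$. The row sums on the horns are exactly $d_-$ and $d_+$. For small $\eta$, all row sums therefore lie in $[d_-,d_+]$. The condition $\lambda\le cn$ ensures that $N$ is large and that all entries of $W$ lie in $[0,1]$.

Let $G$ contain each edge $ij$ independently with probability $W_{ij}$.

**The spectrum of $W$.** The two horn blocks together have norm at most $m_0$, the larger of the two values of $m(0)$. The part of $W$ between the horns and the core has norm $O(\lambda\sqrt\eta)$. The core block is positive semidefinite of rank one. Hence every eigenvalue but the largest has absolute value at most

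$$m_0+O(\lambda\sqrt\eta)\le(1-c)\lambda .$$

On the hyperplane of vectors that sum to zero over the core, the quadratic form of $W$ equals that of the horn blocks. So in fact $\lambda_2(W)\le m_0$. In the spectral case $m_0=\mu$.

**The discrepancy of $W$.** Consider the quasi-random case, and write $W(R,T)=(\mathbf 1_R\cdot W\mathbf 1_T)$.

First let $R,T$ lie in one horn. Let $f_R,f_T$ be the step functions recording the fraction of each block that they occupy. These take values in $[0,1]$, so Lemma 6 gives

$$W(R,T)=B\langle f_R,Kf_T\rangle\le\int\min(e^u|R|,e^{-u}|T|)\,\nu(du)\le\alpha\sqrt{|R||T|}.$$

By Cauchy–Schwarz, the same bound holds for subsets of the union of the horns.

Now let $R,T$ be arbitrary sets of sizes $r,t$, with $r',t'\le2\eta n$ of their vertices in the horns. Then

$$W(R,T)-prt\le\alpha\sqrt{r't'}+\frac{2d_+}n\big(r'(t-t')+(r-r')t'\big).\tag{12}$$

The last bracket is at most $rt-r't'\le2\sqrt{rt}\,(\sqrt{rt}-\sqrt{r't'})$. So if $\sqrt{rt}\le\alpha n/(4d_+)$, the right side of (12) is at most $\alpha\sqrt{rt}$. For larger $\sqrt{rt}$ the same conclusion holds when $\eta$ is small, because the right side of (12) is $O(\eta\lambda n)$.

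In the other direction,

$$prt-W(R,T)\le p(r't+rt')\le2np\sqrt{2\eta}\,\sqrt{rt}\le\alpha\sqrt{rt}.$$

**Passing to $G$.** By the matrix Bernstein inequality [11], a random graph with independent edges and expected degrees at most $d_+$, where $d_+\ge\log n$, satisfies $\|A-\mathbb EA\|=O(\sqrt{d_+\log n})$ with probability $1-o(1)$. Together with the last two steps, this proves property 2.

By (11), $w(j)\asymp w(i)$ whenever $W_{ij}>0$. The Chernoff bound therefore shows that, with probability $1-o(1)$, entry by entry,

$$A\mathbf 1=(1\pm\xi)W\mathbf 1,\qquad Aw=(1\pm\xi)\lambda w .$$

Since $w>0$, the largest eigenvalue $\lambda'$ of $A$ lies in $\lambda(1\pm\xi)$. This proves property 1.

We finish with the power iteration of [9]. Let $l=\lceil C_2\log n\rceil$. Since $l\xi\to0$, we have $(A/\lambda')^lw=(1+o(1))w$ entrywise. All other eigenvalues of $A$ have absolute value at most $(1-c)\lambda'$. So $(A/\lambda')^lw$ is within distance $(1-c)^l\|w\|$ of $(w\cdot v_1)v_1$. For a large constant $C_2$, this distance is $o(\min_iw(i))$.

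It follows that $v_1=(1+o(1))w/\|w\|$ entrywise. The largest eigenvalue is simple and has a positive eigenvector, so $G$ is connected. Finally, (11) and $\kappa_+<1/2$ give $\|w\|^2\asymp n$. Property 3 now follows from (11) and $N\asymp n/\lambda$. □

**Lemma 11.** *Estimate (11) holds for all sufficiently large $N$, with constants independent of $N$.*

*Proof.* For each fixed real $\gamma$,

$$\sum_Jk(I,J)J^\gamma=\int_{I-1}^I\!\int e^u\lceil e^{2u}x\rceil^\gamma\,\nu(du)\,dx=m(1+2\gamma)I^\gamma+O(\lambda I^{\gamma-1}).\tag{13}$$

Let $\phi(I)=I^{-\kappa}$ and $\psi(I)=I^{-\kappa-1}$. Since $m(1-2\kappa)=\lambda$, equation (13) gives

$$(\lambda-k_N)\phi=z'+O(\lambda\psi),\qquad z'(I)=\sum_{J>N}k(I,J)J^{-\kappa}\asymp N^{-\kappa}z(I).$$

The matrix $H=(\lambda-k_N)^{-1}=\sum_{j\ge0}\lambda^{-j-1}k_N^j$ is nonnegative. Writing $y=\lambda H\psi$, we obtain

$$N^{-\kappa}w\asymp Hz'=\phi+O(y).\tag{14}$$

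We claim that $y(I)\le CI^\gamma$ for some $\gamma<-\kappa$.

**Case 1: $D=d_+$.** Dilation, averaging over unit intervals and truncation all preserve nonnegative nonincreasing functions. Hence $y$ is nonincreasing. Also $\|y\|\le C\|\psi\|\le C$. So $y(I)\le CI^{-1/2}$, and $-1/2<-\kappa$.

**Case 2: $D=d_-$.** Choose $\gamma$ with $\max(0,-\kappa-1)<\gamma<-\kappa$. Both $m(1+2\gamma)$ and $D$ are less than $\lambda$. By (13), for a large constant $C_3$, the vector $\chi(I)=I^\gamma+C_3$ satisfies

$$\big((\lambda-k_N)\chi\big)(I)\ge c\lambda I^\gamma\ge c\lambda\psi(I).$$

Applying $H$ gives $y\le C\chi$. This proves the claim.

Now (14) gives the upper bound in (11) for all $I$, and the lower bound for all $I$ beyond some constant $I_0$. For $I\le I_0$ and large $N$ we use

$$\lambda w(I)\ge\sum_{J>I}k(I,J)w(J).$$

The atom of $\nu$ at the right end of its support gives $\sum_{J>I}k(I,J)\ge c\lambda$. Downward induction on $I$ completes the proof. □

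Theorem 10 also shows where the bounds end. As $\mu$ increases to $d_-$, the spectral exponent $\kappa_-$ tends to $-\infty$. So the assumption $\lambda_2\le d_-$ implies no polynomial lower bound on $v_{\min}$. As the second inequality in (2) approaches equality, the quasi-random exponent $\kappa_+$ tends to $1/2$, which is the exponent of a vector concentrated on one neighborhood. Finally, by property 2, assuming that the negative eigenvalues are also at most $\mu$ in absolute value would not improve the exponents in Theorem 1.

## 5 The Nearly Regular Range

In the range of [9], the ratios $d_\pm/\lambda$ tend to one and $\alpha/\lambda$ tends to zero. There, Mitra's power iteration and a deeper version of his trees already match to first order. We include the short calculation of the constant.

**Theorem 12.** *Let $d$ be even with $\log^6n\le d\le n^{o(1)}$, let $\Delta=4\sqrt{\log n/d}$, and fix $b\ge6$. Among $(d/n,b\sqrt d)$-quasi-random graphs with degrees in $d(1\pm\Delta)$, the largest principal ratio is*

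$$1+(2+o(1))\,\Delta\,\frac{\log n}{\log d}.$$

*The upper bound holds for every fixed $b>0$.*

*Proof.* Put $\ell=\log n/\log d$, so that $\ell\to\infty$ and $\ell\Delta\to0$.

We use a lemma of Bilu and Linial [4]. Suppose a symmetric matrix $E$ has rows of $\ell_1$-norm at most $D$ and satisfies $|(\mathbf 1_R\cdot E\mathbf 1_T)|\le\alpha\sqrt{|R||T|}$ for all $R,T$, where $\alpha\le D$. Then $\|E\|=O(\alpha(1+\log(D/\alpha)))$.

Applied to $A-\frac dn\mathbf 1\mathbf 1^T$, this bounds all eigenvalues other than $\lambda$, in absolute value, by $\mu=C\sqrt d\log d$. Write $\mathbf 1=x+u$, where $x$ is a multiple of $v_1$ and $u\perp v_1$. From $\|(A-\lambda)\mathbf 1\|\le2\Delta d\sqrt n$ we get $\|u\|\le3\Delta\sqrt n$. Hence

$$\|x-(A/\lambda)^t\mathbf 1\|\le3\Delta\sqrt n\,(\mu/\lambda)^t .\tag{15}$$

The entries of $A^t\mathbf 1$ lie between $d^t(1-\Delta)^t$ and $d^t(1+\Delta)^t$. For some $t=(1+o(1))\ell$, the right side of (15) is at most $3\Delta$. This proves the upper bound, and shows that every entry of $x$ is $1+o(1)$.

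For the example, take two rooted trees of depth $l=\lfloor\ell\rfloor-1$ whose internal vertices have degrees $D_+=\lfloor d(1+\Delta)\rfloor$ and $D_-=\lceil d(1-\Delta)\rceil$ respectively. Each tree has between $n/(2d^2)$ and $2n/d$ leaves, and $O(n/d^2)$ internal vertices.

Add new vertices to reach a total of $n$. On the new vertices and the leaves, place a $d$-regular graph whose nontrivial eigenvalues have absolute value at most $3\sqrt d$. A random regular graph has this property with high probability when $1\ll d\ll n^{2/3}$ [3]. The forest has norm at most $2\sqrt{D_+}$, so

$$\Big\|A-\frac dn\mathbf 1\mathbf 1^T\Big\|\le3\sqrt d+2\sqrt{D_+}+O(1)\le6\sqrt d .$$

The graph therefore belongs to our class.

Let $x_j$ be the average of $x$ over level $j$ of the tree of degree $D_\pm$. By (15) with $t=3$ and Cauchy–Schwarz, $x_l=1+O(\Delta)$. The eigenvalue equation gives $\lambda x_0=D_\pm x_1$ and

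$$\lambda x_j=(D_\pm-1)x_{j+1}+x_{j-1}\qquad(1\le j<l).$$

Thus $x_j/x_{j+1}=(D_\pm/\lambda)(1+O(1/d))$. The entries at the two roots have ratio

$$(D_+/D_-)^l\big(1+O(\Delta+l/d)\big)=1+(2+o(1))\Delta\ell .\qquad\square$$
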